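# THE RATE-DISTORTION FUNCTION OF BASIS-BLIND ENCODING WITH A SUBLINEAR NUMBER OF TRANSFORM CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantized compressed sensing encodes a sparse signal without knowing its sparsity basis, but with practical decoders it needs several times the rate of adaptive coding. We determine how much of this loss a better encoder could remove. Consider signals in $\mathbb{R}^L$ of energy at most $L$ that are compressible, or $pL$-sparse with $p$ fixed, in an arbitrary orthonormal basis. The encoder is any randomized map, linear or not, that does not depend on the basis. The decoder shares the randomness and has unlimited computation, but learns about the basis only by applying the transform or its inverse $o(L)$ times. As $L\to\infty$, the least rate giving distortion $D$ with high probability, for each basis and signal, is $\frac12\int_{m(t)>D}m(t)\,dt$ nats per component. Here $m(t)$ is the minimax error of scalar Gaussian denoising at signal-to-noise ratio $t$. Codes with near-linear running time and a bounded number of transform calls approach this rate. For sparse signals at high rate, it exceeds the adaptive rate by a factor asymptotic to $2\ln(1/p)$ as $p\to0$, and scalar-quantized Gaussian measurements attain the optimal factor. With a linear number of calls and exhaustive search, the factor can be brought arbitrarily close to one.

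*Index Terms*— compressed sensing, minimax denoising, query complexity, rate-distortion theory, universal coding

## 1. INTRODUCTION AND OVERVIEW

Let $x=Tu\in\mathbb{R}^L$, where $T$ is orthogonal and $u$ is sparse or compressible. Random linear measurements of $x$ can be taken and quantized with no knowledge of $T$, which led to their proposal as a universal source code [1, 2]. Fletcher, Rangan and Goyal [3] compared this code with an adaptive one whose encoder knows $T$. In a Gaussian random-subspace model, they found that exhaustive decoding incurs only an additive logarithmic rate penalty. They contrasted this with the multiplicative penalty of $\ell_1$ decoding; see also [4].

This contrast leaves open the cause of the multiplicative penalty. It might be a defect of linear measurement and scalar quantization, to be repaired by binning [5], discontinuous quantizers [6], or some entirely nonlinear encoder. Or it might be unavoidable when a code is both universal and quickly decodable.

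We settle the question, for worst-case coefficients, when the decoder uses the transform as a subroutine and calls it $o(L)$ times. This class contains iterative thresholding, first-order $\ell_1$ solvers and approximate message passing (AMP), each run for $o(L)$ iterations. Since a call returns $L$ numbers, it also contains every black-box decoder with running time $o(L^2)$. Theorem 1 shows that the rate-distortion function, optimized over **all** basis-blind encoders, is

$$R^*(D)=\frac12\int_{\{t\,:\,m(t)>D\}} m(t)\,dt. \tag{1}$$

For a single prior, half the integral of the minimum mean-squared error (MMSE) is a mutual information [7]. In (1), the worst prior is chosen *inside* the integral. The code must pay, at each resolution, for the signal that is hardest at that resolution.

At high rate, (1) has the same slope as quantized Gaussian measurements with AMP decoding. So, within this decoder class, no encoder improves on the multiplicative penalty of compressed sensing.

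The closest earlier results fix the encoder. Donoho, Johnstone and Montanari [8] identified the number of Gaussian measurements that AMP needs with a minimax denoising risk. Celentano, Montanari and Wu [9] proved that AMP is optimal among first-order methods with a bounded number of iterations, for i.i.d. designs. Matrix–vector query bounds are also known for principal component analysis [10], and lower bounds for stable recovery from linear sketches appear in [11]. For the problem studied here, we know of no published lower bound valid for all encoders other than the metric entropy of the signal class.

Our main work is the converse. It turns any successful decoder into a way of locating a uniformly random point on a sphere, and then charges the improvement at each resolution to the message. It uses the conditioning technique of [12], and its bookkeeping by additive precisions echoes vector AMP [13]. The matching code combines Wyner–Ziv binning [14] with layered Gaussian descriptions, as in diffusion-based compression [15].

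## 2. NOTATION AND PRELIMINARY CALCULATIONS

### 2.1. Sparse and Compressible Signals

Fix $p\in(0,1)$ and $\rho\in[0,1]$, and set $|a|^0=1_{\{a\ne0\}}$. The coefficient vector belongs to

$$\mathcal U_L=\Big\{u\in\mathbb{R}^L:\ \|u\|^2\le L,\ \ \sum_i|u_i|^\rho\le pL\Big\}.$$

For $\rho=0$ these vectors are $K$-sparse with $K=\lfloor pL\rfloor$. For $\rho>0$ they are compressible.

Rates are in nats per component of $x$. We write w.h.p. for "with probability tending to one as $L\to\infty$." An *observation of $z$ at SNR $t$* is $\sqrt t\,z+g$, where $g$ is an independent standard Gaussian vector.

### 2.2. Adaptive Quantization

Let $\rho=0$. An encoder that knows $T$ can send the support of $u$ and a point in a net of a $K$-dimensional ball. Distortion $D$ per component then costs

$$R_{adapt}(D)=\tfrac p2\ln(1/D)+O(1),\qquad D\to0. \tag{2}$$

A volume comparison shows that the leading term is necessary.

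### 2.3. Minimax Denoising

Let $\mathcal F$ be the set of laws $\pi$ of a scalar $S$ with $\mathbf ES^2\le1$ and $\mathbf E|S|^\rho\le p$. It is convex and weakly compact, and contains the empirical law of every $u\in\mathcal U_L$. With $Z$ an independent standard Gaussian, define

$$\mathrm{mmse}(\pi,t)=\mathbf E\,\mathrm{Var}(S\mid\sqrt tS+Z),\qquad m(t)=\sup_{\pi\in\mathcal F}\mathrm{mmse}(\pi,t).$$

For $t>0$, the map $\pi\mapsto\mathrm{mmse}(\pi,t)$ is weakly continuous [16]. We also need the following standard facts.

**Lemma 1**

*(a) $m(0)=1$, $m(t)>0$, and $1/m(t)-t$ is nondecreasing. In particular, $m$ decreases strictly to zero.*

*(b) For $t,\delta>0$ there is a denoiser $\eta(y)=y+\psi(y)$, with $\psi\in C_c^\infty$, such that $\mathbf E(\eta(S+Z/\sqrt t)-S)^2\le m(t)+\delta$ for all $\pi\in\mathcal F$.*

*(c) For $\rho=0$, $t\,m(t)$ increases to a limit $M(p)\in(p,1]$.*

*Proof.* (a) A law with two rare, large, symmetric atoms and the remaining mass at zero can have variance one and lie in $\mathcal F$. Its MMSE is always positive. An observation at SNR $t+h$ is equivalent to independent observations at SNRs $t$ and $h$. Using the second for a linear correction gives $m(t+h)\le m(t)/(1+h\,m(t))$.

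(b) The risk is convex in $\psi$, and affine and weakly continuous in $\pi$. Its infimum over $\psi$ is $\mathrm{mmse}(\pi,t)$, since $C_c^\infty$ is dense in $L^2$ of the observation's law. The minimax theorem [17] exchanges this infimum with the maximum over the compact set $\mathcal F$.

(c) By scaling, $t\,m(t)$ is the supremum of $\mathrm{mmse}(\pi,1)\le1$ over laws with $\pi(\{0\})\ge1-p$ and second moment at most $t$. For $\pi=(1-p)\delta_0+p\,\mathcal N(0,v)$, put $Y=S+Z$ and $w=\Pr(S\ne0\mid Y)$. Then

$$\mathrm{mmse}(\pi,1)=\frac{pv}{1+v}+\Big(\frac v{1+v}\Big)^2\,\mathbf E[Y^2w(1-w)].$$

On $1\le Y\le2$, $w$ is of order $v^{-1/2}$. The right side therefore exceeds $p$ for large $v$. ∎

The limit $M(p)$ is the classical minimax risk for sparse means in unit noise. It satisfies $M(p)\sim2p\ln(1/p)$ as $p\to0$ [18].

## 3. UNIVERSAL CODING WITH A BLACK-BOX TRANSFORM

### 3.1. Encoder and Decoder Model

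A code of rate $R$ with $q$ calls has the following parts. All maps are measurable and may depend on $L,p,\rho$ and the target distortion.

- *Shared randomness:* The encoder and decoder know a random seed $\omega$, independent of $T$ and $u$.
- *Encoder:* An arbitrary map $f_\omega$ sends $x\in\mathbb{R}^L$ to one of at most $e^{LR}$ messages. It has no access to $T$.
- *Transform calls:* Given $\omega$ and $f_\omega(x)$, the decoder makes at most $q$ adaptive calls. Each returns $Tw$ or $T^{\mathsf T}v$ exactly, for a vector of its choice.
- *Reconstruction:* The decoder outputs $\hat x$. Its computation and memory are unrestricted.

### 3.2. Asymptotic Rate-Distortion Function

A sequence of rate-$R$ codes *achieves distortion $D$* if

$$\sup_{T\in O(L),\ u\in\mathcal U_L}\ \Pr\big(\|Tu-\hat x\|^2>LD\big)\longrightarrow0. \tag{3}$$

Let $R^*(D)$ be the infimum of the rates at which this is possible with $q=o(L)$ calls. Put $t_D=\inf\{t:m(t)\le D\}$.

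**Theorem 1** *For every $p\in(0,1)$, $\rho\in[0,1]$ and $D\in(0,1)$,*

$$R^*(D)=\frac12\int_0^{t_D}m(t)\,dt.$$

*Every larger rate is achievable with a number of calls independent of $L$, and an expected $L\,\mathrm{polylog}\,L$ further arithmetic operations at the encoder and decoder.*

Sections 4 and 5 prove the two directions. We note the following consequences and limitations.

- For $\rho=0$, Lemma 1(c) gives $m(t)\sim M(p)/t$ and $t_D\sim M(p)/D$. Hence
$$\lim_{D\to0}\frac{R^*(D)}{R_{adapt}(D)}=\frac{M(p)}p>1. \tag{4}$$
- If $R<R^*(D)$, there is a $c>0$ such that even $cL$ calls do not suffice. Otherwise a diagonal sequence would achieve $(R,D)$ with $o(L)$ calls.
- The theorem bounds transform calls. It says nothing about polynomial-time decoders that read all of $T$.
- Criterion (3) is worst-case over coefficient values, as in [1]. The penalty (4) is not claimed for the Gaussian coefficients of [3].

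## 4. ANALYSIS FOR ARBITRARY ENCODERS

### 4.1. Probes and Precision

Let $z$ be a random vector with $\|z\|^2=L$. A *probing procedure* for $z$ receives some input and has independent private randomness. It chooses vectors $w_1,w_2,\ldots$ adaptively and learns each $\langle w_j,z\rangle$ exactly. It therefore knows the projection of $z$ onto the span of its probes. Define the *precision* of a subspace $U$ by

$$\Lambda_z(U)=L/\mathrm{dist}(z,U)^2\ \ge1.$$

**Lemma 2** *Let $y$ be an observation of $z$ at SNR $\tau$, with noise independent of $(z,U)$. If $\Lambda=\Lambda_z(U)<\infty$ and $\dim U\le L-2$, then*

$$\Lambda_z(U+\mathbb{R}y)=\Lambda+\frac L\chi\Big(\sqrt\tau+\xi\sqrt{\Lambda/L}\Big)^2, \tag{5}$$

*where, given $(z,U)$, $\xi\sim\mathcal N(0,1)$ and $\chi\sim\chi^2_{L-\dim U-1}$ are independent. If $\dim U=o(L)$, the ratio of (5) to $\Lambda+\tau$ tends to one in probability, uniformly in $\Lambda$ and $\tau$.*

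*Proof.* Let $d=\mathrm{dist}(z,U)$ and project onto $U^\perp$. There $y$ has component $\sqrt\tau d+\xi$ along $z$, and an orthogonal component of squared length $\chi$. The new squared distance is $d^2\chi/(\chi+(\sqrt\tau d+\xi)^2)$, which gives (5). The last assertion follows from $2\sqrt{\tau\Lambda}\le\tau+\Lambda$. ∎

### 4.2. Probing the Coefficients

We first show that, for suitable coefficients, a sublinear number of exact adaptive probes does not improve denoising.

**Lemma 3** *Fix $t>0$ and $0<r<m(t)$. There is a random $u$, with $\|u\|^2=L$ and $u\in\mathcal U_L$ w.h.p., with the following property. If a probing procedure receives an observation of $u$ at SNR $t$ and makes $o(L)$ probes, then any estimate $\hat u$ it forms satisfies $\|u-\hat u\|^2>Lr$ w.h.p.*

*Proof.* **Construction.** Choose a finitely supported $\pi$ that meets both constraints of $\mathcal F$ strictly and has $\mathrm{mmse}(\pi,t)>r$. It exists by weak continuity: round a near-maximizer toward zero and mix in a little of $\delta_0$. Let $a_1,\ldots,a_{L-1}$ be i.i.d. with law $\pi$, and set

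$$s_i=a_i+\epsilon\,1_{\{a_i\ne0\}}Z_i,\qquad y=\sqrt t\,s+g,$$

with independent standard Gaussian $Z_i$ and $g$.

As $\epsilon\to0$, weak continuity and the triangle inequality give $\mathbf E\,\mathrm{Var}(a_1\mid y_1)\to\mathrm{mmse}(\pi,t)$. We can therefore fix $\epsilon\in(0,1)$ and $r'$ such that the law of $s_1$ meets both constraints strictly and

$$(\sqrt r+2\epsilon)^2<r'<\mathbf E\,\mathrm{Var}(a_1\mid y_1).$$

Put $\zeta=\|s\|^2$. Let $u=(s,\sqrt{L-\zeta})$ if $\zeta\le L$, and $u=\sqrt L\,e_L$ otherwise. W.h.p. we have $\zeta\le L$, $u\in\mathcal U_L$ and $\|s-a\|\le2\epsilon\sqrt L$.

Knowing $\zeta$ determines the last coordinate of $u$. It thus suffices to consider a procedure that is told $y$ and $\zeta$, probes $s$ exactly $q=o(L)$ times, and outputs $\hat s$. We may assume $q\ge1$, and must show $\|a-\hat s\|^2>Lr'$ w.h.p.

Given $y$, the $a_i$ are independent and bounded. By the law of large numbers and Hoeffding's inequality, there is a $c_0>0$ such that, w.h.p. over $y$,

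$$\sup_{z}\ \Pr\big(\|a-z\|^2\le Lr'\mid y\big)\le e^{-c_0L}. \tag{6}$$

Here we may first clip the entries of $z$ to the range of $\pi$.

Fix such a $y$ and the private randomness. The *transcript* is $(\zeta,c)$, where $c_j=\langle w_j,s\rangle$ and $w_j$ is a function of $\zeta,c_1,\ldots,c_{j-1}$. Let $J$ be the support of $a$; w.h.p. $|J|\ge q+2$. We will construct a measure $Q$ of total mass $e^{o(L)}$, not depending on $a$, such that

$$\Pr(d\zeta,dc\mid a,y)\le Q(d\zeta,dc)\quad\text{on }\{\zeta\le L\},\text{ whenever }|J|\ge q+2. \tag{7}$$

The estimate $\hat s$ is a function of the transcript. Averaging (7) over $a$ and applying (6) then bounds the probability of $\{\|a-\hat s\|^2\le Lr',\ \zeta\le L,\ |J|\ge q+2\}$ by $e^{o(L)-c_0L}$. So (7) proves the lemma.

**Transcript densities.** For a set $I$ of coordinates, restrict the probes to $I$. Let $d_j(I)$ be the distance from the $j$th restricted probe to the span of the earlier ones. For fixed $\zeta$, define a measure $\lambda_I^\zeta(dc)$ one answer at a time:

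- if $d_j(I)>0$, give $c_j$ the measure $dc_j/d_j(I)$;
- if $d_j(I)=0$, put unit mass at the value that the earlier answers force for a vector supported on $I$.

Let $F_I(c)\subset\mathbb{R}^I$ be the affine space of vectors consistent with $c$, and let $k_I\le q$ be its codimension.

Slicing along one probe at a time writes Lebesgue measure on $\mathbb{R}^I$ as the integral, against $\lambda_I^\zeta(dc)$, of Lebesgue measure on $F_I(c)$. For every $\zeta$, the same slicing identity holds on $\mathbb{R}^J$ for the measures $\delta(\|s\|^2-\zeta)\,ds$. On any affine space, this notation means surface measure on the sphere $\|s\|^2=\zeta$, divided by twice that sphere's radius.

Given $(a,y)$, the vector $s$ is Gaussian on $\mathbb{R}^J$ with covariance $\sigma^2$ times the identity, where $\sigma^2=\epsilon^2/(1+t\epsilon^2)$. Integrate its density over the sphere in $F_J(c)$. The directions normal to $F_J(c)$ contribute at most $(2\pi\sigma^2)^{-k_J/2}$. The other directions contribute the density of a shifted, $\sigma^2$-scaled noncentral chi-square variable. It has at least two degrees of freedom, so this density is at most $1/(2\sigma^2)$. Thus

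$$\Pr(d\zeta,dc\mid a,y)\le\frac{(2\pi\sigma^2)^{-k_J/2}}{2\sigma^2}\,\lambda_J^\zeta(dc)\,d\zeta. \tag{8}$$

**Reduction to few coordinates.** Suppose a transcript arises from a vector $s\in\mathbb{R}^J$ with $\|s\|^2\le L$. Consider the polytope of $\theta\in[0,L/q]^J$ satisfying

$$\sum_i\theta_is_iw_{j,i}=c_j\ \ (j\le q),\qquad\sum_i\theta_is_i^2=\|s\|^2,\qquad\sum_i\theta_i=|J|.$$

It contains the all-ones vector. A vertex has at most $q+2$ coordinates strictly between their bounds, and at most $q$ equal to $L/q$. So $\tilde s=(\theta_is_i)$ is consistent with $c$, has at most $2q+2$ nonzero entries, and satisfies $\|\tilde s\|^2\le L^2/q$.

Adding at most $q$ coordinates to its support gives $I\subset J$ with

$$|I|\le3q+2,\qquad k_I=k_J,\qquad\mathrm{dist}(0,F_I(c))^2\le L^2/q. \tag{9}$$

On the set of transcripts satisfying (9) for a given $I$, the probes have the same linear relations on $I$ as on $J$. The same answers are therefore forced, to the same values. At all other steps, $d_j(I)\le d_j(J)$. Hence $\lambda_J^\zeta\le\lambda_I^\zeta$ on this set.

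Let $\kappa=L/q$. Let $Q_I^\zeta$ be the law of the answers when the procedure is told $\zeta$ but probes a vector with i.i.d. $\mathcal N(0,\kappa^2)$ entries on $I$ and zeros elsewhere. Its density with respect to $\lambda_I^\zeta$ is

$$(2\pi\kappa^2)^{-k_I/2}\exp\big(-\mathrm{dist}(0,F_I(c))^2/2\kappa^2\big).$$

Under (9), this is at least $(2\pi\kappa^2)^{-k_J/2}e^{-q/2}$. Comparing with (8) and using $\kappa\ge\sigma$ proves (7) with

$$Q(d\zeta,dc)=\frac{(e\kappa^2/\sigma^2)^{q/2}}{2\sigma^2}\,1_{[0,L]}(\zeta)\sum_{|I|\le3q+2}Q_I^\zeta(dc)\,d\zeta.$$

The logarithm of its mass is $O(\ln L+q\ln(L/q))=o(L)$. ∎

### 4.3. Simulating the Transform

For the rest of Section 4, fix a sequence of rate-$R$ codes achieving distortion $D$ with $o(L)$ calls. Let $x$ be uniform on the sphere $\|x\|^2=L$, independent of $\omega$.

By Lemma 2, an observation of $x$ at SNR $\gamma$ gives precision about $1+\gamma$. The next lemma shows that the message supplies additional precision. Its statement involves no basis.

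**Lemma 4** *Let $t>0$, $m(t)>D$ and $\gamma>1/m(t)-1-t$. There is a probing procedure for $x$ that receives $\omega$, $f_\omega(x)$ and an observation of $x$ at SNR $\gamma$, and whose probes span a subspace of precision at least $1/m(t)$ w.h.p. It makes $o(L)$ probes, uniformly over all values of its input.*

*Proof.* Choose $\Lambda^*$ and $\delta>0$ with

$$\frac1{m(t)}<\Lambda^*<\min\Big\{\frac1D,\ 1+\frac{t+\gamma}{1+\delta}\Big\}. \tag{10}$$

Take $u$ from Lemma 3 with $r=1/\Lambda^*$, independent of $(x,\omega)$. Let $T$ be uniform among the orthogonal matrices with $Tu=x$. Since $(T,u)$ is independent of $\omega$, (3) gives $\|x-\hat x\|^2\le LD$ w.h.p. Append a final call $T^{\mathsf T}\hat x$, and let $q=o(L)$ bound the total number of calls.

**The true answers.** At any stage, the calls have revealed $T$ on a subspace $W$, with image $V=TW$. The common precision $\Lambda=\Lambda_u(W)=\Lambda_x(V)$ starts at $1$ and, w.h.p., ends at or above $1/D$.

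By subtracting known components and skipping redundant calls, we may assume that each call is $Tw$ for a unit vector $w\perp W$, or $T^{\mathsf T}v$ for a unit vector $v\perp V$. Given $x,u,\omega$ and the earlier answers, $T$ is uniform among the orthogonal matrices consistent with them. So $Tw$ is uniform on

$$\{v\perp V:\ \|v\|=1,\ \langle v,x\rangle=\langle w,u\rangle\}, \tag{11}$$

and symmetrically for $T^{\mathsf T}v$.

**Answers without $T$.** Let $Y^x$ and $Y^u$ be Brownian motions with drifts $x$ and $u$ and independent standard noises. An unread increment of length $\tau$ is, up to scale, a fresh observation at SNR $\tau$. Put $h=(qL)^{-1/2}$, so that $qh\to0$ and $Lh\to\infty$. Answer a call $Tw$ as follows.

1. Probe $u$ along $w$ and compute $\Lambda^+=\Lambda_u(W+\mathbb{R}w)$. If $\Lambda^+\ge\Lambda^*$, halt.
2. Perform a *trial*: read the next increment $y$ of $Y^x$, of length $\tau=(1+\delta)(\Lambda^+-\Lambda)+h$, and probe $x$ along $y$. Repeat with new increments until $\Lambda_x(V+\mathbb{R}y)\ge\Lambda^+$.
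3. Draw a fresh standard Gaussian $g$ and probe $x$ along it. In the plane spanned by the projections of $y$ and $g$ onto $V^\perp$, choose uniformly among the unit vectors $v$ with $\langle v,x\rangle=\langle w,u\rangle$. Return $v$.

Calls to $T^{\mathsf T}$ are answered with the roles of $(u,W,Y^u)$ and $(x,V,Y^x)$ exchanged.

The test in step 2 ensures that the projection of $x$ onto the plane has length at least $|\langle w,u\rangle|$, so step 3 is possible. The law of $v$ is invariant under all orthogonal maps fixing $V+\mathbb{R}x$ pointwise, and (11) is a single orbit of this group. Hence the simulated answers have exactly the true law until the simulation halts. It halts w.h.p., since $\Lambda^*<1/D$.

**The amount read.** In step 2, $\Lambda\le\Lambda^*$ and $\Lambda^+-\Lambda\le\tau/(1+\delta)$. By (5), a trial can fail only if $\chi\ge(1+c_1)L$ or $|\xi|\ge c_1\sqrt{Lh}$, for a constant $c_1>0$. Each trial thus fails with conditional probability at most some $\epsilon_L\to0$.

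The first trials of all calls have total length at most $(1+\delta)\Lambda^*+qh$. The expected total length of repeated trials is at most $\epsilon_L/(1-\epsilon_L)$ times this. Consequently, w.h.p., at every trial,

$$\text{total length read from }Y^x\text{ and }Y^u\ \le\ (1+\delta)(\Lambda^+-1)+o(1). \tag{12}$$

The left side includes the current trial, and $\Lambda^+$ refers to the current call.

**Imposing budgets.** Now also halt before any trial that would read $Y^x$ beyond time $\gamma$, or $Y^u$ beyond time $t$. There are then at most $(t+\gamma)/h=o(L)$ trials, and hence $o(L)$ probes, whatever the input.

If the halt occurs during a call to $T$, finish by probing $u$ along the unread increment of $Y^u$ up to time $t$. If it occurs during a call to $T^{\mathsf T}$, probe $x$ along the unread increment of $Y^x$ up to time $\gamma$.

We claim that, w.h.p., the probes of the vector probed last reach precision $\Lambda^*$. By symmetry, consider a halt during a call $Tw$. The span of the probes of $u$ contains $W+\mathbb{R}w$, so the claim is immediate for a halt in step 1. Otherwise, suppose $Y^u$ had been read up to time $t'$. The pending trial would exceed the budget $\gamma$, so (12) gives

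$$\Lambda^+\ge1+\frac{\gamma+t'}{1+\delta}-o(1).$$

By Lemma 2, the last probe adds at least $t-t'-o(1)$. The total exceeds $\Lambda^*$ by (10), which proves the claim.

**Two views of the simulation.** The path of $Y^u$ on $[0,t]$ can be generated from one observation of $u$ at SNR $t$ and an independent Brownian bridge. With $(x,\omega,Y^x)$ treated as private randomness, the simulation is therefore a probing procedure for $u$ of the kind in Lemma 3. Its probes of $u$ reach precision $\Lambda^*$ with probability tending to zero.

So, w.h.p., its probes of $x$ reach precision $\Lambda^*$. With $(u,Y^u)$ treated as private randomness instead, the same simulation is the required procedure for $x$. ∎

### 4.4. Proof of the Converse in Theorem 1

Take $0=t_0<t_1<\cdots<t_k<t_D$ and $\epsilon>0$. Set

$$m_i=m(t_i),\qquad\gamma_i=1/m_i-1-t_i+i\epsilon.$$

By Lemma 1(a), $0=\gamma_0<\gamma_1<\cdots<\gamma_k$. Let $Y$ be one Brownian motion with drift $x$. For $i=1,\ldots,k$, perform two steps:

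(i) read $Y(\gamma_i)-Y(\gamma_{i-1})$ and probe $x$ along it;

(ii) run the procedure of Lemma 4 for $(t_i,\gamma_i)$ on the observation $Y(\gamma_i)/\sqrt{\gamma_i}$, with fresh private randomness.

Let $U$ be the span of all probes so far, so that $\dim U=o(L)$. W.h.p., $\Lambda_x(U)\ge1/m_i$ after every stage $i$. By Lemma 2, step (i) of stage $i$ then increases $\ln\Lambda_x(U)$ by at most $\ln(1+m_{i-1}(\gamma_i-\gamma_{i-1}))+o(1)$. Let $G$ be the total increase of $\ln\Lambda_x(U)$ during the steps (ii). W.h.p.,

$$\ln\frac1{m_k}\le G+\sum_{i=1}^k\ln\big(1+m_{i-1}(\gamma_i-\gamma_{i-1})\big)+o(1). \tag{13}$$

To bound $G$, run the whole process with a fixed message in place of $f_\omega(x)$. On the sphere, the likelihood of an increment $y$ depends on $x$ only through $\langle y,x\rangle$, which step (i) reveals. So, throughout step (ii), $x$ is conditionally uniform among the points of the sphere with the known projection onto $U$.

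A probe outside $U$ therefore multiplies the precision by $1/\beta$, where $\beta$ is conditionally $\mathrm{Beta}(\frac{d-1}2,\frac12)$ and $d=L-\dim U$. For fixed $\delta\in(0,1)$ and $\ell=(1-\delta)L/2$,

$$\mathbf E\beta^{-\ell}=\frac{\Gamma(\frac{d-1}2-\ell)\,\Gamma(\frac d2)}{\Gamma(\frac d2-\ell)\,\Gamma(\frac{d-1}2)}\longrightarrow\delta^{-1/2}.$$

There are $o(L)$ probes, so $\mathbf Ee^{\ell G}\le e^{o(L)}$ for each fixed message. Markov's inequality and a union bound over the $e^{LR}$ messages show that the actual process has $\ell G\le L(R+\delta)$ w.h.p. Since $\delta$ is arbitrary, (13) yields

$$\ln\frac1{m_k}\le2R+\sum_{i=1}^k\ln\big(1+m_{i-1}(\gamma_i-\gamma_{i-1})\big).$$

As $\epsilon\to0$, the argument of the $i$th logarithm tends to

$$\frac{m_{i-1}}{m_i}\big(1-m_i(t_i-t_{i-1})\big).$$

The ratios telescope to $1/m_k$, leaving

$$2R\ \ge\ -\sum_{i=1}^k\ln\big(1-m_i(t_i-t_{i-1})\big)\ \ge\ \sum_{i=1}^km(t_i)(t_i-t_{i-1}).$$

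Since $m$ is monotone, refining the partition and letting $t_k\uparrow t_D$ gives $2R\ge\int_0^{t_D}m(t)\,dt$. ∎

## 5. ANALYSIS FOR A LAYERED ENCODER

### 5.1. One Layer

Each layer conveys an approximate Gaussian observation of $x$, using the decoder's current estimate as side information.

**Lemma 5** *Fix $h,r>0$. There is a randomized code of rate $hr/2$, using an expected $L\,\mathrm{polylog}\,L$ operations, with the following property. The encoder sees only $x$, with $\|x\|^2\le L$. A decoder holding any fixed $\hat x$ with $\|x-\hat x\|^2\le Lr$ outputs $y$ such that*

$$\mathbf E\|y-\sqrt h\,x-g\|^2=o(L),$$

*uniformly in $x$ and $\hat x$. Here $g$ is a standard Gaussian vector coupled to the layer's randomness and not depending on $\hat x$.*

*Proof.* Let the orthogonal matrix $H$ apply random signs, then the orthonormal discrete cosine transform, then a random permutation. Split the coordinates into blocks of length $b=\lceil\ln\ln L\rceil$. The fewer than $b$ leftover coordinates are set to zero and contribute $O(b)$ to the error.

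The entries of the cosine transform have magnitude at most $\sqrt{2/L}$. So if $\|w\|^2=O(L)$, the coordinates of $Hw$ have bounded fourth moments. Because of the permutation, the energy of each block has mean $b\|w\|^2/L$ and variance $O(b)$.

Let $z$ and $\hat z$ be corresponding blocks of $\sqrt h\,Hx$ and $\sqrt h\,H\hat x$. Give each block an independent Poisson codebook in the ball of radius $(1+\sqrt{2h})\sqrt b$ about the origin. Choose its intensity so that a ball of radius $\sqrt b$ inside it holds $b$ codewords on average. Label the codewords independently and uniformly from $\lfloor e^{bhr/2}\rfloor$ values. The expected codebook size is $e^{O(b)}=\mathrm{polylog}\,L$.

The encoder chooses a uniformly random codeword within distance $\sqrt b$ of $z$ and sends its label. With probability $1-o(1)$, we have $\|z\|^2\le2hb$ and such a codeword exists; write it as $z+e$. Otherwise the encoder sends any label, and we define $e$ by an independent uniform draw from the ball of radius $\sqrt b$. The vectors $e$ are then uniform on that ball, independent across blocks, and independent of $H$.

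Fix $\theta$ with $1+hr<\theta<e^{hr}$. The decoder outputs a codeword with the received label within distance $\sqrt{b\theta}$ of $\hat z$, or $\hat z$ if there is none. By Chebyshev's inequality, $z+e$ lies in this ball with probability $1-o(1)$. The expected number of other codewords there with the same label is at most

$$b\,\theta^{b/2}/\lfloor e^{bhr/2}\rfloor\to0.$$

The output therefore equals $z+e$ with probability $1-o(1)$. Its distance from $z+e$ is always at most $\|z-\hat z\|+(1+\sqrt\theta)\sqrt b$, which has fourth moment $O(b^2)$. By Cauchy–Schwarz, the mean squared discrepancy is $o(b)$.

Finally, rescaling $e$ to an independent $\chi_b$-distributed length makes it standard Gaussian and changes it by $O(1)$ in mean square. Concatenate the blocks and apply $H^{\mathsf T}$. ∎

### 5.2. Proof of Achievability in Theorem 1

Fix $t>t_D$, an integer $k$, and $\delta>0$ with $m(t)+2\delta<D$. Put $h=t/k$ and $r_i=m(ih)+2\delta$. The encoder sends $k$ independent layers, the $i$th with parameters $(h,r_{i-1})$.

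We show inductively that the decoder can form $\hat x_i$ with $\|x-\hat x_i\|^2\le Lr_i$ w.h.p., uniformly in $T$ and $u$. Start with $\hat x_0=0$, and decode layer $i$ using $\hat x_{i-1}$. By Lemma 5,

$$\bar y_i=\frac1{i\sqrt h}\sum_{j\le i}y_j=x+\frac{\bar g}{\sqrt{ih}}+e_i,$$

where $\bar g$ is standard Gaussian and $\|e_i\|^2/L\to0$ in probability.

Set $\hat x_i=T\eta(T^{\mathsf T}\bar y_i)$, applying coordinatewise the denoiser of Lemma 1(b) for SNR $ih$. Without $e_i$, the coordinate losses are independent, have bounded variances, and have average mean at most $m(ih)+\delta$. Chebyshev's inequality and the Lipschitz continuity of $\eta$ complete the induction.

The decoder makes $2k$ calls and achieves distortion $D$. The rate is

$$\frac h2\sum_{i=0}^{k-1}r_i\le\frac12\int_0^tm(\tau)\,d\tau+\frac h2+\delta t.$$

Taking $k$ large, $\delta$ small and $t$ close to $t_D$ finishes the proof. ∎

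## 6. ANALYSIS FOR COMPRESSED SENSING

We now compare Theorem 1 with the standard architecture, for $\rho=0$. Let $\Phi$ be $N\times L$ with i.i.d. $\mathcal N(0,1/N)$ entries, where $N=\lceil\nu L\rceil$. The encoder applies a subtractively dithered uniform quantizer of step $\Delta\le1$ to $\Phi x$.

The two thresholds below are known as measurement thresholds [8, 19]. We give the translation to criterion (3).

**Theorem 2** *Let $\rho=0$. For every $D\in(0,1)$ and a suitable $\Delta$, this encoder achieves distortion $D$ at rate $\frac\nu2\ln(1/D)+C(p,\nu)$ in each of the following cases:*

*(a) $\nu>M(p)$, with a polynomial-time decoder making $O(1+\ln(1/D))$ calls;*

*(b) $\nu>p$, with an exhaustive decoder making $N$ calls.*

*Proof.* Constants $C$ depend only on $p$ and $\nu$. W.h.p. $\|\Phi x\|^2\le2L$, and by volume at most $(C/\Delta)^N$ quantizer cells meet this ball. So rate $\nu\ln(C/\Delta)$ suffices to convey

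$$y=Au+e,\qquad A=\Phi T.$$

Here $A$ has the law of $\Phi$, and $e$ is independent i.i.d. uniform noise of variance $\sigma^2=\Delta^2/12$. It remains to obtain distortion $C\Delta^2$.

(a) Starting from $u^0=0$ and $z^0=y$, AMP computes

$$v^k=u^k+A^{\mathsf T}z^k,\qquad u^{k+1}=\eta_k(v^k),\qquad z^{k+1}=y-Au^{k+1}+\frac{z^k}N\sum_i\eta_k'(v_i^k).$$

We use the following case of state evolution [20, Theorem 1, Corollary 2 and Section 7]. Suppose $\|u\|^2/L$ has a positive limit, the empirical law of $u$ converges weakly, and each $\eta_k$ is the identity plus a $C_c^\infty$ function. Define

$$\tau_0^2=\sigma^2+\lim\frac{\|u\|^2}N,\qquad\tau_{k+1}^2=\sigma^2+\lim\frac{\mathbf E\|\eta_k(u+\tau_kg)-u\|^2}N.$$

Then, for each fixed $k$, $\|z^k\|^2/N\to\tau_k^2$ and $\|u^k-u\|^2/N\to\tau_k^2-\sigma^2$ in probability.

Fix $M'\in(M(p),\nu)$. By Lemma 1, some denoiser $\eta$ has risk at most $M'\sigma^2$ over $\mathcal F$ at SNR $\sigma^{-2}$. Take $\eta_k(v)=(\tau_k/\sigma)\,\eta(\sigma v/\tau_k)$. Since $\sigma u/\tau_k\in\mathcal U_L$,

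$$\tau_{k+1}^2\le\sigma^2+(M'/\nu)\,\tau_k^2.$$

After $O(1+\ln(1/\Delta))$ iterations, the distortion is at most $C\Delta^2$.

The decoder uses $\|z^k\|/\sqrt N$ in place of $\tau_k$. By induction this changes each iterate by $o(\sqrt L)$ in probability, because $\|A\|$ is bounded w.h.p. and $\eta_k,\eta_k'$ are Lipschitz in the argument and in the scale near $\tau_k$. It outputs zero if $\|y\|^2\le2N\sigma^2$. This rule costs distortion $O(\Delta^2)$ w.h.p. and covers the case $\|u\|^2/L\to0$. Every sequence of signals has a subsequence along which the required limits exist, so the guarantee is uniform.

(b) The decoder computes $A$ with $N-1$ calls, dropping one measurement to reserve a call for its output. This does not affect the estimates below, so we keep the same notation. It finds a $K$-sparse $\hat u$ minimizing $\|y-A\hat u\|$. Then $\|A(\hat u-u)\|\le\Delta\sqrt N$.

The difference $\hat u-u$ lies in one of at most $2^L$ fixed subspaces of dimension at most $K+1$. Their unit spheres have $\epsilon$-nets of total size at most $2^L(3/\epsilon)^{K+1}$. W.h.p. $\|A\|\le C$. On that event, a unit vector $z$ in one of the subspaces with $\|Az\|\le\epsilon$ gives a net point $z'$ with $\|Az'\|\le(C+1)\epsilon$.

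For each net point this has probability at most $(C'\epsilon)^{N-1}$. Since $\nu>p$, the union bound tends to zero for a small constant $\epsilon$. Hence $\|\hat u-u\|\le\Delta\sqrt N/\epsilon$ w.h.p. ∎

For sparse signals, taking $L\to\infty$ and then $D\to0$, the two theorems give the following picture.

- With $o(L)$ calls, the least multiple of the adaptive rate that any basis-blind encoder needs is $M(p)/p$. Gaussian measurements, a uniform scalar quantizer and AMP come arbitrarily close to it.
- With slightly more than $pL$ calls and exhaustive search, the multiple can be made arbitrarily close to one. The multiplicative penalty therefore comes from combining universality with limited access to the transform, and neither restriction causes it alone.
- The optimal multiple for $cL$ calls, with $0<c\le p$ fixed, is not determined here.

## 7. REFERENCES

[1] E. J. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?," *IEEE Trans. Inform. Theory*, vol. 52, no. 12, 2006.

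[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inform. Theory*, vol. 52, no. 4, 2006.

[3] A. K. Fletcher, S. Rangan, and V. K Goyal, "On the rate-distortion performance of compressed sensing," in *Proc. IEEE ICASSP*, 2007.

[4] V. K Goyal, A. K. Fletcher, and S. Rangan, "Compressive sampling and lossy compression," *IEEE Signal Process. Mag.*, vol. 25, no. 2, 2008.

[5] R. J. Pai, "Nonadaptive lossy encoding of sparse signals," M.Eng. thesis, MIT, 2006.

[6] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inform. Theory*, vol. 58, no. 3, 2012.

[7] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, no. 4, 2005.

[8] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inform. Theory*, vol. 59, no. 6, 2013.

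[9] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[10] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. ACM STOC*, 2018.

[11] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. ACM-SIAM SODA*, 2010.

[12] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

[13] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inform. Theory*, vol. 65, no. 10, 2019.

[14] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inform. Theory*, vol. 22, no. 1, 1976.

[15] L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer, "Lossy compression with Gaussian diffusion," arXiv:2206.08889, 2022.

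[16] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inform. Theory*, vol. 58, no. 3, 2012.

[17] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

[18] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, vol. 99, 1994.

[19] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inform. Theory*, vol. 58, no. 10, 2012.

[20] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, vol. 9, no. 1, 2020; arXiv:1708.03950.
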